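# Optimal Regret with Unknown Features and Adversarial Labels: Logistic Regression and Every Class of Finite Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential probability assignment is the task of announcing, for each feature in a stream, a distribution for its label. We consider features that are drawn from an *unknown* distribution, and labels that are chosen by an adversary who sees all the features. Wu and Szpankowski (2026) left open whether logistic regression over all of $\mathbb R^d$ has regret $C(d)\log T$ in this model. We answer this question with the optimal $C(d)$. We give: (i) A lower bound of $\Omega(d\log(T/d))$, and a proof that the usual route through uniform sequential covers cannot go below $\log^2T$. (ii) A generic forecaster whose regret is $O(d\log(eT/d))$, for $T\ge d$, against *every* class of pseudo-dimension $d$. It needs no bound on norms and no lower bound on probabilities. (iii) Applications to all monotonic link functions, multinomial logistic regression, neural networks and the squared loss, also when the features come from several unknown sources. The results are information-theoretic, and we do not claim an efficient implementation.

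## 1 Introduction

Systems that predict clicks, defaults or failures must report a probability for each example as it arrives. They are usually judged by their logarithmic loss, in comparison with the best model in hindsight. The standard comparison class is logistic regression.

**Challenges.** A guarantee that is free of modeling assumptions has to deal with three difficulties together.

**(i) Unbounded parameters.** On nearly separable data the best parameter vector has a huge norm. A bound that depends on this norm, even logarithmically, may say nothing.

**(ii) Unknown features.** The forecaster knows neither the future features nor their distribution, so it cannot discretize the class in advance.

**(iii) Arbitrary labels.** The labels need not follow the model, or any fixed distribution. A label to which the best model gives a tiny probability may still occur, and a small additive error in this probability may then be very costly.

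### 1.1 Expected worst-case regret

Let $X$ be a set of features and $Y$ a finite set of labels. Let $H$ be a non-empty class of conditional distributions $h(\cdot\mid x)$ on $Y$. In round $t$ the forecaster receives $x_t$, announces a distribution $q_t$ on $Y$, and receives $y_t$. Thus $q_t$ depends only on $x^t=(x_1,\dots,x_t)$ and $y^{t-1}$.

The *worst-case regret* $\mathrm{Reg}(x^T)$ is the infimum of the numbers $R$ such that
$$\prod_{t=1}^Tq_t(y_t)\ \ge\ e^{-R}\prod_{t=1}^Th(y_t\mid x_t)\qquad\text{for every }h\in H\text{ and }y^T\in Y^T .$$
That is, the total logarithmic loss of the forecaster exceeds that of every $h\in H$ by at most $R$. We wish to bound $\mathbb E\,\mathrm{Reg}(x^T)$ for random features. The worst case is inside the expectation, so the labels may depend on future features.

In logistic regression $Y=\{0,1\}$ and $h_\theta(1\mid x)=\sigma(\theta\cdot x)$, where $\sigma(s)=1/(1+e^{-s})$ and $\theta$ ranges over all of $\mathbb R^d$.

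### 1.2 Our contribution

**(i)** We prove a lower bound on the regret. We also prove that uniform sequential covers, the standard tool in this model, cannot attain it even in the plane; see Section 3.

**(ii)** We give a generic forecaster whose regret is logarithmic in $T$ and linear in the pseudo-dimension; see Algorithm 1 and Theorem 10. It knows neither $T$ nor the feature distribution. The main new ingredient is a reduction from real-valued probabilities with arbitrary labels to binary functions with realizable labels, which loses only a constant factor.

**(iii)** We deduce that the minimax regret of unrestricted logistic regression is $\Theta(d\log(T/d))$ for $d\ge2$ and $T\ge2d$; see Theorem 11. This settles the question of [17]. It also shows that seeing all the features in advance improves the minimax regret by at most a constant factor. For $k$ unknown sources that are interleaved by an unknown fixed schedule, the same forecaster attains the optimal rate $\Theta(kd\log(T/(kd)))$.

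**(iv)** We obtain norm-free logarithmic regret for multinomial logistic regression, for ReLU networks, and for the squared loss; see Section 5.

### 1.3 Related Work

For features in the unit ball and $\|\theta\|\le B$, Bayesian mixtures have regret $O(d\log(BT))$ [10, 7]. The dependence on $B$ cannot be removed when the features are adversarial [7]. Qian, Rakhlin and Zhivotovskiy [12] obtain $O(d\log T)$ with no norm bound, when the set of features is given in advance.

Stochastic features with adversarial labels were studied by Lazaric and Munos [11]. For the logarithmic loss with random features, see Bhatt and Kim [4], the well-specified setting of [5], and the smoothed setting of [3], where a base measure is known.

Wu, Heidari, Grama and Szpankowski [16] introduced expected worst-case regret and stochastic sequential covers. They bound the logarithm of the cover size by $O(d\log^2T)$ for binary classes of VC-dimension $d$. Their bounds for real-valued classes give regret $d\cdot\mathrm{polylog}(T)$ for pseudo-dimension $d$. For $k$ sources, binary classes and mixable losses, the regret bound $O(kd\log^3T)$ appears in [15]. That paper also allows the source to be chosen adaptively, which we do not.

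The closest work is by Wu and Szpankowski [17], who give tight stochastic sequential covers for VC classes. For logistic regression they prove a planar theorem, and state the dimension-only logarithmic bound as open. We therefore make no claim of novelty for classes of binary functions. Our reduction needs a moment bound for such classes, which we prove from scratch in Section 4.1.

We use several classical ideas. The free sets of Section 4.1 are cubes of the one-inclusion graph [8], and are a local version of strong shattering [6]. We control them by backwards analysis [13]. Mixing over experts goes back to [14], and comparing a real value with a threshold is the idea behind the pseudo-dimension [1]. Square roots of probabilities were used to measure complexity under the logarithmic loss in [9].

### 1.4 Paper Organization

Section 2 gives the definitions, and Section 3 the lower bounds. Section 4 builds the forecaster, and Section 5 applies it. All the proofs are in the appendix.

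## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and
$$\Lambda(T,n)=\ln\binom{T+n}{n}.$$
For $n\ge1$ we have $\Lambda(T,n)\le n\ln(e+eT/n)$. As usual, we assume that the functions that we integrate are measurable.

We need less than independence from the features.

**Definition 1 ($k$-exchangeable).** A random sequence $x^T$ is *$k$-exchangeable* if $[T]$ has a fixed partition into at most $k$ blocks, such that the law of $x^T$ is invariant under every permutation that maps each block to itself.

An i.i.d. sequence is $1$-exchangeable, and so is a fixed dataset in random order. Independent draws from $k$ distributions, interleaved in any fixed way, are $k$-exchangeable.

**Definition 2 (Pseudo-dimension [1]).** The *VC-dimension* of a class of binary functions is the largest number of points on which it realizes all patterns. The *pseudo-dimension* of a class $\Phi$ of real functions on $X$ is the VC-dimension of $\{(x,u)\mapsto\mathbf 1[u<\varphi(x)]:\varphi\in\Phi\}$.

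The next definition lets us treat two labels and many labels together.

**Definition 3 (Decomposition).** A *decomposition* of $H$ consists of:

- a finite set $I$ of *components*, partitioned into sets $I_y$ for $y\in Y$;
- a function $\varphi_{h,i}:X\to[0,1]$ for every $h\in H$ and $i\in I$;
- a map $F_y:[0,1]^{I_y}\to[0,1]$ for every $y\in Y$, which is $1$-Lipschitz in the $\ell_1$ norm.

We require that, for every $h$, $x$ and $y$,
$$\sqrt{h(y\mid x)}=F_y\big((\varphi_{h,i}(x))_{i\in I_y}\big).$$
We denote by $d_i$ the pseudo-dimension of $\{\varphi_{h,i}:h\in H\}$.

For $m\in[0,1]^I$ we abbreviate $F_y(m)=F_y((m_i)_{i\in I_y})$. Every class has the *trivial decomposition*, in which $I_y=\{y\}$, $\varphi_{h,y}=\sqrt{h(y\mid\cdot)}$, and $F_y$ is the identity. For binary labels, both of its components have pseudo-dimension at most that of $\{h(1\mid\cdot):h\in H\}$; see Fact 15.

## 3 Lower Bounds

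We first determine the rate to aim for. A vector in $\mathbb R^d$ can encode $\lfloor d/2\rfloor$ independent thresholds. Each source forces the forecaster to locate all of them on a grid, and the next source zooms in on the answers.

**Theorem 4.** Let $d\ge2$, $k\ge1$ and $T\ge2kd$. Let $f:\mathbb R\to[0,1]$ tend to $0$ at $-\infty$ and to $1$ at $+\infty$, and let $h_\theta(1\mid x)=f(\theta\cdot x)$ for $\theta\in\mathbb R^d$. For every forecaster there are independent features from at most $k$ distributions such that
$$\mathbb E\,\mathrm{Reg}(x^T)\ge0.7\,k\lfloor d/2\rfloor\ln\lfloor T/(kd)\rfloor .$$
For $k=1$ this holds even if the forecaster receives $x^T$ in advance.

**No small uniform cover.** A natural way to match this bound is to replace the class by finitely many experts. Following [16], let $\mathcal C$ be a finite set of maps from finite feature sequences to $[0,1]$. We call it a *uniform $\alpha$-cover* of logistic regression if the following holds for every feature distribution. With probability at least $1/2$ over i.i.d. features $x^T$, every $\theta$ has some $g\in\mathcal C$ such that
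$$|g(x^t)-\sigma(\theta\cdot x_t)|\le\alpha\qquad\text{for every }t\le T.$$
Smoothing and mixing the experts of such covers leads to regret bounds of order $\alpha T+\ln|\mathcal C|$.

Now suppose that the norms of the features vary wildly. About $\ln T$ times, a feature arrives that is much longer than all the earlier ones. Each time, the cover has to supply about $\log(1/\alpha)$ fresh bits of $\theta$.

**Theorem 5.** For every sufficiently large $T$ and every $\alpha\in(0,1/80]$, each uniform $\alpha$-cover of logistic regression in $\mathbb R^2$ satisfies
$$\ln|\mathcal C|\ge\tfrac12\ln T\cdot\ln\lfloor1/(40\alpha)\rfloor-\ln4 .$$

Hence $\alpha T+\ln|\mathcal C|=\Omega(\log^2T)$ for every $\alpha$. The first term gives this when $\alpha\ge T^{-1/2}$, and the second term gives it otherwise.

**Giving up uniform accuracy.** In view of this theorem, our experts will be allowed to be inaccurate in individual rounds.

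## 4 Forecasting for Classes of Finite Pseudo-Dimension

We first construct a code, that is, a sequential probability assignment, for the patterns of a binary class. We then apply it to comparisons between $\varphi_{h,i}(x_t)$ and random thresholds.

### 4.1 Binary codes

Let $G$ be a non-empty class of binary functions of VC-dimension at most $d$. Denote by $G(z^t)\subseteq\{0,1\}^t$ its set of patterns on a sequence $z^t$.

It is tempting to toss a fair coin whenever both values of the next bit are possible. This fails for halfplanes and points on a circle. Every new point can be separated from the others, so the all-zero pattern gets probability $2^{-T}$. We instead favor patterns that have many neighbors.

**Definition 6 (Free sets).** A set $B\subseteq[t]$ is *free* for $(z^t,b^t)$ if every binary string that agrees with $b^t$ outside $B$ belongs to $G(z^t)$. Let $W(z^t,b^t)$ be the number of free sets. For $b^{t-1}\in G(z^{t-1})$ and $c\in\{0,1\}$, define
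$$Q(c\mid z^t,b^{t-1})=\frac{W(z^t,b^{t-1}c)}{W(z^t,b^{t-1}0)+W(z^t,b^{t-1}1)} .$$
The *code* of $G$ gives $b\in G(z^T)$ the probability $Q(b\mid z^T)=\prod_{t=1}^TQ(b_t\mid z^t,b^{t-1})$.

We have $W(z^t,b^t)\ge1$ exactly when $b^t\in G(z^t)$. So the denominator is positive, and the code is a distribution whose support is $G(z^T)$.

The *share* of a point is the fraction of the free sets that contain it. The cost of a pattern is governed by the share that each point has when it arrives.

**Lemma 7.** Let $b\in G(z^T)$, and let $s_t$ be the fraction of the free sets of $(z^t,b^t)$ that contain $t$. Then $s_t\le1/2$ and
$$\frac1{Q(b\mid z^T)}\le\prod_{t=1}^T(1+6s_t).$$

A free set is shattered, so the shares of the first $t$ points sum to at most $d$. In a random order the last of them therefore has expected share at most $d/t$. The resulting harmonic sum gives the following lemma.

**Lemma 8.** If $z^T$ is $k$-exchangeable, then
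$$\ln\mathbb E\sum_{b\in G(z^T)}Q(b\mid z^T)^{-4}\le511\,\Lambda(T,kd).$$

### 4.2 From binary codes to probabilities

Fix a decomposition of $H$. For $i\in I$, let $Q_i$ be the code of the class
$$G_i=\{(x,u)\mapsto\mathbf 1[u<\varphi_{h,i}(x)]:h\in H\}$$
on $X\times[0,1]$. Its VC-dimension is at most $d_i$.

**Intuition behind Algorithm 1.** Imagine a helper who knows the best $h$. In every round we draw a uniform threshold $u$, and the helper tells us whether $u<\varphi_{h,i}(x_t)$. By Lemma 8 all these answers together are cheap to guess, so a mixture can replace the helper.

Before $u$ is drawn, the code already has a preferred answer for every threshold. We estimate $\varphi_{h,i}(x_t)$ by the measure of the thresholds whose preferred answer is "yes". The error of this estimate is at most the probability that the actual answer surprises us.

> **Algorithm 1: Threshold-Mixture**
>
> **Input:** A decomposition of $H$, and a stream $x_1,y_1,x_2,y_2,\dots$
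>
> **Output:** A distribution $q_t$ on $Y$ in every round $t$.
>
> Lines 1–5 define a random expert, which never reads the labels. For each $i\in I$ it stores the points $z_{s,i}=(x_s,u_{s,i})$ and the bits $b_{s,i}$ of the earlier rounds.
>
> 1. For $i\in I$ and $u\in[0,1]$, set $g_{t,i}(u):=1$ if $Q_i\big(1\mid (z_i^{t-1},(x_t,u)),\,b_i^{t-1}\big)>\frac12$. Otherwise set $g_{t,i}(u):=0$.
> 2. Set $m_{t,i}:=\int_0^1g_{t,i}(u)\,du$.
> 3. Independently for each $i$, draw $u_{t,i}$ uniformly from $[0,1]$, and then draw $b_{t,i}$ from $Q_i(\cdot\mid z_i^t,b_i^{t-1})$. Call $i$ *surprised* if $b_{t,i}\ne g_{t,i}(u_{t,i})$.
> 4. For $y\in Y$, set $v_y:=1$ if some $i\in I_y$ is surprised. Otherwise set $v_y:=F_y(m_t)$.
> 5. Set $p_t(y):=v_y^2/\sum_{y'}v_{y'}^2$.
> 6. Announce the following distribution, where the expectations are over all the draws of the expert:
> $$q_t(y):=\frac{\mathbb E\big[p_t(y)\prod_{s<t}p_s(y_s)\big]}{\mathbb E\big[\prod_{s<t}p_s(y_s)\big]}.$$
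>
> In Lines 5 and 6, a zero denominator yields the uniform distribution.

**The pitfall of rare labels.** The estimates are accurate only additively, whereas the logarithmic loss measures ratios. For example, take the trivial decomposition, and suppose that $h(y\mid x_t)=r^2$ is tiny and that its estimate is $0$. If the adversary plays $y$, a typical expert suffers an infinite loss.

This is why we compare the thresholds with square roots. In the example, a surprise has probability at least $r$, which is much larger than $r^2$, and a surprised expert gives the label full weight. These rare experts gain enough over $h$ to compensate for the others. The next lemma makes this precise.

**Lemma 9.** Let $r,m\in[0,1]^I$, where $\sum_yF_y(r)^2=1$. Suppose that the components are surprised independently, and that component $i$ is surprised with probability $e_i\ge|m_i-r_i|$. Let $S$ be the number of surprised components, and compute $p$ from $m$ by Lines 4 and 5. Then, for every $y\in Y$,
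$$\mathbb E\sqrt{8^S\,p(y)}\ \ge\ F_y(r).$$

Every surprise multiplies the probability that the code gives to the true answers by at most $1/2$. The factor $8^S$ can thus be charged to the code, and the Cauchy–Schwarz inequality yields our main result.

**Theorem 10.** Let $H$ have a decomposition with finite pseudo-dimensions $d_i$. For every $T$, every $k$ and every $k$-exchangeable sequence $x^T$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(x^T)\le R:=511\sum_{i\in I}\Lambda(T,kd_i).$$
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\mathrm{Reg}(x^T)\le R+|I|\ln(1/\delta)$.

**Discussion of Theorem 10.** The proof bounds the regret on each feature sequence by a quantity that involves neither the labels nor the comparator. Only then does it use the randomness of the features. This is why the adversary may see the future. The class is never discretized, so the obstacle of Theorem 5 does not arise. We did not optimize the constant.

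## 5 Example Applications: Logistic Regression, Softmax and Networks

**Overview of Theorems 11–12.** To apply Theorem 10 we only need a decomposition and its pseudo-dimensions. The trivial decomposition suffices for binary labels. For the softmax we use one component for each ordered pair of labels.

**Theorem 11.** Let $Y=\{0,1\}$, and suppose that $\{h(1\mid\cdot):h\in H\}$ has pseudo-dimension at most $d$, where $d\ge1$. On $k$-exchangeable features, Algorithm 1 with the trivial decomposition satisfies
$$\mathbb E\,\mathrm{Reg}(x^T)\le1022\,kd\,\ln\Big(e+\frac{eT}{kd}\Big).$$
This applies to $h_\theta(1\mid x)=f(\theta\cdot x)$ with $\theta\in\mathbb R^d$, for every monotonic $f:\mathbb R\to[0,1]$. For logistic and probit regression with $d\ge2$ and $T\ge2kd$, the minimax expected worst-case regret is $\Theta(kd\log(T/(kd)))$.

**Theorem 12.** On $1$-exchangeable features, Algorithm 1 attains the following bounds on $\mathbb E\,\mathrm{Reg}(x^T)$.

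**(i)** $511K(K-1)\Lambda(T,d)$ for multinomial logistic regression with $K$ labels, where $h_\theta(y\mid x)\propto e^{\theta_y\cdot x}$ and $\theta_1,\dots,\theta_K\in\mathbb R^d$ are arbitrary.

**(ii)** $O(NL\log N\log T)$, for $N,T\ge2$, when $h(1\mid x)=\sigma(\psi(x))$ and $\psi$ ranges over the ReLU networks of a fixed architecture with $N$ unrestricted parameters and $L$ layers.

**Other losses.** The same random expert also handles real labels.

**Theorem 13.** Let $\Phi$ be a class of functions from $X$ to $[0,1]$ of pseudo-dimension at most $d$. There is a forecaster whose predictions $\hat y_t$ satisfy, on every $k$-exchangeable sequence,
$$\mathbb E\sup_{y^T\in[0,1]^T,\ \varphi\in\Phi}\ \sum_{t=1}^T\Big[(\hat y_t-y_t)^2-(\varphi(x_t)-y_t)^2\Big]\le640\,\Lambda(T,kd).$$

## 6 Conclusion

We determined, up to a constant factor, the regret of unrestricted logistic regression with an unknown feature distribution and adversarial labels. The upper bound uses only the pseudo-dimension, and hence covers many other models.

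Algorithm 1 counts free sets and integrates over all thresholds, and we do not know whether its guarantee can be attained in time polynomial in $d$ and $T$. We also leave open the best constant, and the best dependence on $K$ in Theorem 12.

## A Proofs of the Lower Bounds

**Proof of Theorem 4.** Put $D=\lfloor d/2\rfloor$ and $A=\lfloor T/(kd)\rfloor\ge2$. Split the rounds into $k$ consecutive blocks, each of length at least $dA\ge2DA$. Draw independent uniform digits $a_{ij}\in\{0,\dots,A-1\}$ for $i\in[D]$ and $j\in[k]$, and let
$$\xi_i=\sum_{j=1}^ka_{ij}A^{-j}+\tfrac12A^{-k}.$$

In each round of block $j$, draw an independent uniform pair $(i,c)\in[D]\times\{0,\dots,A-1\}$, and put
$$w=\sum_{l<j}a_{il}A^{-l}+cA^{-j}.$$
The feature has the entries $(w,-1)$ in coordinates $2i-1$ and $2i$, and zeros elsewhere. Its label is $\mathbf 1[c>a_{ij}]$. Given the digits, the features are independent and come from at most $k$ distributions.

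Let $\theta$ have the entries $(1,\xi_i)$ in coordinates $2i-1$ and $2i$, for every $i$. Then $\theta\cdot x=w-\xi_i$ is positive if $c>a_{ij}$, and negative otherwise. So the likelihood of the labels under $\lambda\theta$ tends to $1$ as $\lambda\to\infty$. Hence $\mathrm{Reg}(x^T)$ is at least the total loss of the forecaster on these labels.

Fix a block $j$. Condition on all the drawn pairs and on the digits $a_{il}$ with $l<j$. This fixes the earlier labels, and all the features up to the end of the block. The forecaster then defines a fixed distribution on the label strings of the block. Its expected loss on the block is at least the entropy of the true string.

The labels that belong to an index $i$ are a function of $a_{ij}$, and these digits are independent and uniform. The entropy is therefore $\sum_i\mathbb E\ln(A/\nu_i)$, where $\nu_i$ is the number of values of $a_{ij}$ that are consistent with the labels.

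We have $\nu_i=1$ if both $(i,a_{ij})$ and $(i,a_{ij}+1)$ were drawn in the block. When $a_{ij}=A-1$, the first pair suffices. A given pair is missed with probability at most $(1-\frac1{DA})^{2DA}\le e^{-2}$. After removing the conditioning, the expected loss on the block is at least
$$(1-2e^{-2})D\ln A\ge0.7D\ln A .$$
We sum over the blocks, and fix digits for which the expected loss is at least its average. For $k=1$ the conditioning fixes the whole of $x^T$, which proves the last claim. $\square$

**Proof of Theorem 5.** Put $A=\lfloor1/(40\alpha)\rfloor\ge2$, $\beta=2A$ and $L=T^3$. Draw independent uniform digits $a_1,\dots,a_L\in\{0,\dots,A-1\}$, and let $\xi_l=\sum_{j\le l}a_j\beta^{-j}$. Define
$$\theta=(-1,\xi_L),\qquad x^{(l)}=\beta^{l-1}(\xi_{l-1},1)\quad\text{for }l\in[L].$$
The features are $x_t=x^{(l_t)}$, where $l_1,\dots,l_T$ are independent and uniform in $[L]$. Given the digits, they are i.i.d.

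Since $\frac{A-1}{\beta(\beta-1)}\le\frac1{2\beta}$, we have
$$\theta\cdot x^{(l)}=\beta^{l-1}(\xi_L-\xi_{l-1})\in\Big[\frac{a_l}\beta,\ \frac{a_l+1/2}\beta\Big].$$
The $A$ possible intervals lie in $[0,1/2]$, where $\sigma'>1/5$, and are at least $1/(4A)$ apart. Their images under $\sigma$ are thus more than $1/(20A)\ge2\alpha$ apart. So a number within $\alpha$ of $\sigma(\theta\cdot x^{(l)})$ determines $a_l$.

Call $t$ a *record* if $l_t>l_s$ for every $s<t$. The levels $l_t$ are distinct with probability at least $1-1/T$. Given this event, the record indicators are independent with means $1/t$, by Fact 17. By Chebyshev's inequality, for large $T$ there are at least $\frac12\ln T$ records with probability at least $3/4$.

Fix the levels and $g\in\mathcal C$. At a record $t$, the value $g(x^t)$ depends only on the digits of index less than $l_t$. These digits also determine whether $g$ identified the correct digit at the earlier records. Given them, $g$ identifies $a_{l_t}$ with probability at most $1/A$. Hence, if there are $n$ records, $g$ is $\alpha$-accurate at all of them with probability at most $A^{-n}$.

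The covering property holds for every value of the digits. A union bound over $\mathcal C$ gives
$$\tfrac12\le\tfrac14+|\mathcal C|\,A^{-\frac12\ln T},$$
which is the claim. $\square$

## B Binary Codes

**Proof of Lemma 7.** Write $W_t=W(z^t,b^t)$, so that $W_0=1$ and $W_T\ge1$. Let $N_t=s_tW_t$ be the number of free sets of $(z^t,b^t)$ that contain $t$. For $c\in\{0,1\}$, let $\mathcal B_c$ be the family of subsets of $[t-1]$ that are free for $(z^t,b^{t-1}c)$. Definition 6 gives three facts.

- A set that contains $t$ is free for $b^{t-1}0$ if and only if it is free for $b^{t-1}1$. Hence $W(z^t,b^{t-1}c)=|\mathcal B_c|+N_t$ for both values of $c$.
- A set $B\subseteq[t-1]$ lies in $\mathcal B_0\cap\mathcal B_1$ if and only if $B\cup\{t\}$ is free. Hence $|\mathcal B_0\cap\mathcal B_1|=N_t$.
- Every set in $\mathcal B_0\cup\mathcal B_1$ is free for $(z^{t-1},b^{t-1})$. Hence $|\mathcal B_0\cup\mathcal B_1|\le W_{t-1}$.

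It follows that the denominator in Definition 6 is at most $W_{t-1}+3N_t$, and that
$$N_t\le|\mathcal B_{b_t}|=W_t-N_t\le W_{t-1}.$$
In particular $s_t\le1/2$ and $W_t\le2W_{t-1}$, so $N_t/W_{t-1}\le2s_t$. Therefore
$$\frac1{Q(b_t\mid z^t,b^{t-1})}\le\frac{W_{t-1}+3N_t}{W_t}\le\frac{W_{t-1}}{W_t}(1+6s_t).$$
We multiply over $t$ and use $W_0/W_T\le1$. $\square$

**Proof of Lemma 8.** Let $\tau$ be a uniformly random permutation of $[T]$ that maps each block to itself, independent of $z^T$. The sequence $z_\tau=(z_{\tau(1)},\dots,z_{\tau(T)})$ has the same law as $z^T$. It thus suffices to fix $z^T$ and to bound the expectation over $\tau$. The patterns on $z_\tau$ are the strings $b_\tau$ with $b\in G(z^T)$. Fix such a $b$.

For $j\in J\subseteq[T]$, let $s(j,J)$ be the share of $j$ when $z^T$ and $b$ are restricted to the indices in $J$. It does not depend on the order of these indices. A free set is shattered by $G$, so it has at most $d$ elements. The sum of the shares is the average size of a free set, and hence
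$$\sum_{j\in J}s(j,J)\le d.\tag{1}$$

Put $J_t=\{\tau(1),\dots,\tau(t)\}$ and $s_t=s(\tau(t),J_t)$. By convexity, $(1+6s)^4\le1+510s$ for $s\in[0,1/2]$. Lemma 7 now gives
$$Q(b_\tau\mid z_\tau)^{-4}\le\prod_{t=1}^T(1+510s_t).\tag{2}$$

Let $n_t$ be the number of elements of $[t]$ in the block of $t$. Condition on $\tau(t+1),\dots,\tau(T)$. This fixes $J_t$ and $s_{t+1},\dots,s_T$, and leaves $\tau(t)$ uniform over $n_t$ elements of $J_t$. By (1), the conditional expectation of $s_t$ is at most $d/n_t$. Applying this to the factors of (2) for $t=1,2,\dots,T$ in turn yields
$$\mathbb E_\tau\,Q(b_\tau\mid z_\tau)^{-4}\le\prod_{t=1}^T\Big(1+\frac{510d}{n_t}\Big)\le\prod_{t=1}^T\Big(1+\frac d{n_t}\Big)^{510},$$
where the last step is Bernoulli's inequality.

If the blocks have sizes $T_1,\dots,T_k$, some of which may be zero, then
$$\prod_{t=1}^T\Big(1+\frac d{n_t}\Big)=\prod_{j=1}^k\binom{T_j+d}d\le\binom{T+kd}{kd},$$
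where the inequality follows from Vandermonde's identity. By Fact 14, there are at most $\binom{T+d}d\le\binom{T+kd}{kd}$ patterns $b$. Summing over them proves the lemma. $\square$

## C Main Proofs

### C.1 A single round

**Proof of Lemma 9.** For every label $y$, define
$$\rho_y=F_y(r),\qquad\mu_y=F_y(m),\qquad\delta_y=\max\{\mu_y-\rho_y,0\},\qquad\varepsilon_y=\sum_{i\in I_y}e_i .$$
Let $S_y$ be the number of surprised components in $I_y$. The Lipschitz property gives $|\mu_y-\rho_y|\le\varepsilon_y$.

We first bound the denominator in Line 5. We have $v_y^2\le\mu_y^2+S_y\le\rho_y^2+2\delta_y+S_y$. Since $\sum_y\rho_y^2=1$, and since $1+n\le2^n$ for every integer $n\ge0$,
$$\sum_yv_y^2\le1+\sum_y(2\delta_y+S_y)\le\prod_y(1+\delta_y)^2\,2^{S_y}.$$
Now fix a label $y$. The last inequality gives
$$\sqrt{8^Sp(y)}\ \ge\ \frac{v_y2^{S_y}}{1+\delta_y}\prod_{y'\ne y}\frac{2^{S_{y'}}}{1+\delta_{y'}}.\tag{3}$$
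This also holds when the denominator in Line 5 is zero, because then $v_y=0$.

The factors in (3) depend on disjoint sets of components, so they are independent. For every label $y'$,
$$\mathbb E\,2^{S_{y'}}=\prod_{i\in I_{y'}}(1+e_i)\ge1+\varepsilon_{y'}\ge1+\delta_{y'}.\tag{4}$$
Thus each factor with $y'\ne y$ has expectation at least $1$.

For the remaining factor, we use $v_y2^{S_y}\ge\mu_y+2^{S_y}-1$. This is an equality when $S_y=0$, and otherwise it follows from $v_y=1\ge\mu_y$. By (4),
$$\mathbb E\big[v_y2^{S_y}\big]\ge\mu_y+\varepsilon_y\ge\max\{\mu_y,\rho_y\}=\rho_y+\delta_y\ge\rho_y(1+\delta_y).$$
Taking expectations in (3) completes the proof. $\square$

### C.2 The regret bound

**Proof of Theorem 10.** Fix $x^T$, $y^T$ and $h\in H$. The ratios in Line 6 telescope, so
$$\prod_tq_t(y_t)=\mathbb E\prod_tp_t(y_t).$$
If a denominator in Line 6 vanishes, both sides are zero.

Let $\mathbb E_u$ denote the expectation over the independent uniform thresholds $u_{t,i}$. Define the *true bits* and their code probability by
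$$b^*_{t,i}=\mathbf 1[u_{t,i}<\varphi_{h,i}(x_t)],\qquad Q^*=\prod_{i\in I}Q_i(b_i^*\mid z_i^T).$$
Since $b_i^*\in G_i(z_i^T)$, we have $Q^*>0$. Consider the run of the expert in which every bit is the true bit. Let $p_t^*$ be its output in round $t$, and let $S_t$ be its number of surprises in that round. These are functions of the thresholds.

Given all the thresholds, the expert draws the true bits with probability $Q^*$. Hence
$$\prod_tq_t(y_t)\ge\mathbb E_u\Big[Q^*\prod_tp_t^*(y_t)\Big].\tag{5}$$

Condition on the thresholds of the rounds before $t$. This fixes $g_{t,i}$ and $m_{t,i}$ in the true run. Put $r_i=\varphi_{h,i}(x_t)$. The components are surprised independently, with probabilities
$$e_i=\int_0^1\big|g_{t,i}(u)-\mathbf 1[u<r_i]\big|\,du\ \ge\ |m_{t,i}-r_i|.\tag{6}$$
By Lemma 9, the conditional expectation of $\sqrt{8^{S_t}p_t^*(y_t)}$ is at least $\sqrt{h(y_t\mid x_t)}$. This lower bound is not random, and all the factors are non-negative. Applying it for $t=T,T-1,\dots,1$ gives
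$$\mathbb E_u\sqrt{8^M\prod_tp_t^*(y_t)}\ \ge\ \sqrt{\prod_th(y_t\mid x_t)},\qquad\text{where }M=\sum_tS_t.\tag{7}$$

By Line 1, a surprising bit has conditional code probability at most $1/2$. Therefore
$$Q^*\le2^{-M},\tag{8}$$
and so $8^M\le(Q^*)^{-3}$. We obtain
$$\prod_th(y_t\mid x_t)\le\Bigg(\mathbb E_u\Bigg[(Q^*)^{-2}\sqrt{Q^*\prod_tp_t^*(y_t)}\Bigg]\Bigg)^2\le\mathbb E_u\big[(Q^*)^{-4}\big]\cdot\prod_tq_t(y_t),\tag{9}$$
where the first inequality is by (7) and (8), and the second is by the Cauchy–Schwarz inequality and (5).

Define
$$Z_i(x^T)=\mathbb E_u\sum_{b\in G_i(z_i^T)}Q_i(b\mid z_i^T)^{-4}.$$
It is finite by Lemma 7, and it depends on neither $h$ nor $y^T$. Different components use independent thresholds, so $\mathbb E_u[(Q^*)^{-4}]\le\prod_iZ_i(x^T)$. By (9), every feature sequence satisfies
$$\mathrm{Reg}(x^T)\le\sum_{i\in I}\ln Z_i(x^T).\tag{10}$$

Now let $x^T$ be $k$-exchangeable. The thresholds are i.i.d. and independent of $x^T$, so each $z_i^T$ is $k$-exchangeable as well. Lemma 8 gives $\ln\mathbb EZ_i\le511\Lambda(T,kd_i)$. The bound in expectation follows from (10) and Jensen's inequality.

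Finally, by (10) and Hölder's inequality,
$$\mathbb E\,e^{\mathrm{Reg}(x^T)/|I|}\le\prod_i(\mathbb EZ_i)^{1/|I|}\le e^{R/|I|}.$$
Markov's inequality gives the bound with probability $1-\delta$. $\square$

### C.3 The applications

**Proof of Theorem 11.** The two components of the trivial decomposition are monotonic functions of $h(1\mid\cdot)$. By Fact 15, both have pseudo-dimension at most $d$. Theorem 10 gives the bound $1022\,\Lambda(T,kd)$.

By the same fact, $\{x\mapsto f(\theta\cdot x):\theta\in\mathbb R^d\}$ has pseudo-dimension at most $d$ for monotonic $f$. The logistic and probit links satisfy the assumptions of Theorem 4. For $T\ge2kd$, the upper and lower bounds are within a universal factor of each other. $\square$

**Proof of Theorem 12.** **(i)** Let $I_y=\{(y,y'):y'\ne y\}$, and let
$$\varphi_{\theta,(y,y')}(x)=\sqrt{\sigma\big((\theta_y-\theta_{y'})\cdot x\big)}.$$
Each of these $K(K-1)$ components has pseudo-dimension at most $d$, by Fact 15. Define
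$$F_y(r)=\Big(1+\sum_{i\in I_y}(r_i^{-2}-1)\Big)^{-1/2},$$
and set $F_y(r)=0$ if $r_i=0$ for some $i\in I_y$. Since $1/\sigma(s)-1=e^{-s}$, substituting the components gives $\sqrt{h_\theta(y\mid x)}$.

We have $0\le F_y(r)\le\min_{i\in I_y}r_i$, so $F_y$ is continuous on the closed cube. In its interior, $\partial F_y/\partial r_i=(F_y(r)/r_i)^3\in[0,1]$. Hence $F_y$ is $1$-Lipschitz in the $\ell_1$ norm, and Theorem 10 applies.

**(ii)** Combine Theorem 11 with Facts 15 and 16. $\square$

**Proof of Theorem 13.** Run Lines 1–3 of Algorithm 1 with the single component $\Phi$. Define
$$w_t=\exp\Big(-\tfrac12\sum_{s\le t}(m_s-y_s)^2\Big),\qquad\hat y_t=\frac{\mathbb E[m_tw_{t-1}]}{\mathbb E\,w_{t-1}} .$$
For $y\in[0,1]$, the function $m\mapsto e^{-(m-y)^2/2}$ is concave on $[0,1]$. Hence $e^{-(\hat y_t-y_t)^2/2}\ge\mathbb Ew_t/\mathbb Ew_{t-1}$.

Fix $x^T$, $y^T$ and $\varphi$, and mark the true run with a star, as in the proof of Theorem 10. By telescoping and Jensen's inequality,
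$$\sum_t(\hat y_t-y_t)^2\le-2\ln\mathbb E_u[Q^*w_T^*]\le\mathbb E_u\Big[2\ln\frac1{Q^*}+\sum_t(m_t^*-y_t)^2\Big].$$
We have $(m_t^*-y_t)^2\le(\varphi(x_t)-y_t)^2+2|m_t^*-\varphi(x_t)|$. By (6) and (8),
$$\mathbb E_u\sum_t|m_t^*-\varphi(x_t)|\le\mathbb E_uM\le\frac1{\ln2}\,\mathbb E_u\ln\frac1{Q^*}.$$
Since $2+2/\ln2<5$, the regret is at most
$$5\,\mathbb E_u\ln\frac1{Q^*}\le\tfrac54\ln\mathbb E_u\big[(Q^*)^{-4}\big]\le\tfrac54\ln Z(x^T).$$
The right-hand side depends on neither $y^T$ nor $\varphi$. By Jensen's inequality and Lemma 8, its expectation is at most $\frac54\cdot511\,\Lambda(T,kd)\le640\,\Lambda(T,kd)$. $\square$

## D Known Results

**Fact 14 (Sauer's lemma; see [1]).** A binary class of VC-dimension at most $d$ has at most $\sum_{i\le d}\binom Ti\le\binom{T+d}d$ patterns on any $T$ points.

**Fact 15 ([1, Chapter 11]).** A subset of a $d$-dimensional vector space of real functions has pseudo-dimension at most $d$. Composing all the functions of a class with one monotonic function does not increase its pseudo-dimension.

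**Fact 16 ([2]).** The ReLU networks of a fixed architecture with $N$ parameters, $L$ layers and one real output have pseudo-dimension $O(NL\log N)$.

**Fact 17 (Rényi's record theorem).** In a uniformly random ordering of $T$ distinct numbers, the events that the $t$-th number exceeds all its predecessors are independent, and have probabilities $1/t$.
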